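\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sob}{\mathsf W}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\ee}{\mathsf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\begin{abstract}
We study nonparametric instrumental regression with an additive error, a continuously distributed regressor on $[0,1]^d$, and a finitely supported instrument that is fully independent of the error. Suppose the error is sub-Gaussian and the structural function is known only to have $s$ square integrable derivatives. We show that $d/2$ is the exact threshold for identification. If $s<d/2$, no joint distribution identifies the function, even locally. If $s>d/2$, a binary instrument identifies it for a topologically generic set of distributions. More generally, let the parameter space be the Sobolev space $\Sob^{s,p}$, and let the logarithm of the error's moment generating function grow at most like a power $\rho\ge1$. Then identification always fails for $s<d/\max\{p,\rho\}$, and this bound is sharp when $\rho\le p$ or $\rho>d$. Below the bound, if the instrument is relevant, every distribution with such tails is compatible with the model, and independence gives the same identified set as mean independence for any finite family of $L^2$-continuous linear functionals. The proof rests on a Sobolev version of the Dvoretzky--Wald--Wolfowitz purification theorem.
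\end{abstract}

\title[A smoothness threshold for independent, discrete instruments]{A Smoothness Threshold for Nonparametric Identification with Independent, Discrete Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\section{Introduction}

Our subject is the structural function $g$ in the equation
\[
Y=g(X)+U,
\]
where the regressor $X\in[0,1]^d$ is endogenous and continuously distributed, and the only available instrument $W$ takes finitely many values. The usual restriction $\E[U|W]=0$ then supplies finitely many linear equations, which cannot determine $g$. The stronger restriction
\[
U\indep W
\]
supplies a continuum of nonlinear equations, and it is the restriction that random assignment delivers. Dunker, Florens, Hohage, Johannes and Mammen \cite{D2014} showed that the linearization of these equations can be injective when $W$ is binary. Further estimators based on independence appear in \cite{CFF2019} and \cite{S2022}. Loh \cite{L2019} proved a global result: for a topologically generic set of densities, one binary instrument point identifies a Lipschitz function $g$, whatever the dimension $d$.

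These results concentrate on the \emph{design}, by which we mean the joint law of $(X,U,W)$. We ask instead how much must be known about $g$ before \emph{any} design can identify it. The answer is a definite number of derivatives, which grows with $d$ and depends on the tails of $U$.

Let the parameter space be the Sobolev space $\Sob^{s,p}$, and suppose that $\log\E[e^{\lambda|U|}]$ grows no faster than $\lambda^\rho$. Thus $\rho=1$ for bounded errors and $\rho=2$ for sub-Gaussian errors. Put
\[
s^*\equiv\frac{d}{\max\{p,\rho\}}.
\]
Section \ref{S:low} contains our main results, which concern $s<s^*$. Theorem \ref{T:local} shows that $g$ is not identified under any design, and that the identified set accumulates at $g$ in the Sobolev norm. For example, with Gaussian errors, one square integrable derivative is never enough for three regressors, and two are never enough for five. Theorem \ref{T:global} adds a relevance condition. It shows that independence then restricts finite families of $L^2$-continuous linear functionals of $g$ exactly as mean independence does. It also shows that the model fits every distribution of the observables with the stated tails.

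In Section \ref{S:high} we prove a converse. If $s>s^*$, and either $\rho\le p$ or $\rho>d$, a binary instrument identifies $g$ for a generic design with the same order of tails. So $s^*$ is the exact threshold in the following cases, among others.
\begin{center}
\begin{tabular}{llll}
Error & Parameter space & Dimension & Threshold\\ \hline
bounded & $\Sob^{s,p}$ & any $d$ & $d/p$\\
sub-Gaussian & $\Sob^{s,2}$ & any $d$ & $d/2$\\
tails $\exp(-c|u|^\alpha)$, $\alpha>1$ & $\Sob^{s,p}$ & $d=1$ & $\min\{1/p,\,1-1/\alpha\}$
\end{tabular}
\end{center}
We do not settle the boundary $s=s^*$, nor the range $d/\rho\le s\le d/p$ when $p<\rho\le d$.

Section \ref{S:rates} draws a consequence for smooth and bounded structural functions, which may well be identified. Under mild conditions on the densities, a known bound on the supremum norm and on a Sobolev norm of order $s<s^*$ never yields confidence sets that shrink at a polynomial rate. Section \ref{S:discussion} compares our results and methods with earlier work. The proofs are collected in Section \ref{S:proofs}.

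\section{Model}

The model is
\begin{equation}\label{E:model}
Y=g(X)+U,\qquad U\indep W,\qquad \E[U]=0 .
\end{equation}
No first stage equation is imposed. The following assumption is maintained throughout.

\begin{asm}\label{A:support}
$X$ has a Lebesgue density $f_X$ on $\X\equiv[0,1]^d$. The instrument takes values in $\{1,\ldots,L\}$, where $2\le L<\infty$, and $\pi_\ell\equiv\PP(W=\ell)>0$ for every $\ell$.
\end{asm}

Fix $s>0$ and $1\le p<\infty$. Let $\Sob^{s,p}$ be the Sobolev space on $\X$, in the sense of Slobodeckij when $s$ is not an integer, with norm $\norm{\cdot}_{s,p}$. The parameter space is $\G\equiv\Sob^{s,p}\cap L^2(P_X)$. The identified sets under independence and under mean independence are
\begin{align*}
\HH_0&\equiv\{h\in\G:\ Y-h(X)\indep W,\ \E[Y-h(X)]=0\},\\
\HH_{\mathrm{mean}}&\equiv\{h\in L^2(P_X):\ \E[Y-h(X)|W]=0\}.
\end{align*}
Clearly $\HH_0\subset\HH_{\mathrm{mean}}$. We write $\norm{\cdot}_q$ for the norm of $L^q(\nu)$, where $\nu$ is the average of Lebesgue measure and $P_X$. We write $\sd$ for standard deviation.

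For $1\le\rho<\infty$, say that a random variable $U$ has \emph{tails of order $\rho$} if, for some $C$,
\[
\E[e^{\lambda|U|}]\le \exp\big(C(1+\lambda^\rho)\big)\quad\text{for all }\lambda\ge0 .
\]
For $\rho=1$ this means that $U$ is bounded. For $\rho>1$ it means that $\E[\exp(c|U|^\alpha)]<\infty$ for some $c>0$, where $\alpha\equiv\rho/(\rho-1)$.

\section{Identification, Low Smoothness Case}\label{S:low}

\subsection{Failure of Point Identification}

Our first result restricts the design only through Assumption \ref{A:support} and the tails of $U$.

\begin{theorem}\label{T:local}
Suppose that \eqref{E:model} holds with $g\in\G$, that $U$ has tails of order $\rho$, and that $s<s^*$. Fix $1\le q<\infty$. There is a constant $C$ such that, for every sufficiently small $\sigma>0$, some $h_\sigma\in\HH_0$ satisfies
\[
\sd\big(h_\sigma(X)-g(X)\big)\ge\sigma/4,\qquad \norm{h_\sigma-g}_q\le C\sigma ,
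\]
and $\norm{h_\sigma-g}_{s,p}\to0$ as $\sigma\to0$. In particular, $g$ is not identified in any $\Sob^{s,p}$-neighborhood of itself.
\end{theorem}

The exponent has a simple explanation. Independence is an equality between conditional characteristic functions. With tails of order $\rho$, the frequencies $|t|\le N$ impose, in effect, about $N^\rho$ equations. These can be met by a perturbation of height $1/N$ that oscillates on about $N^\rho$ cubes. Its Sobolev norm is about $N^{\rho s/d-1}$, which is small if $s<d/\rho$. Meeting the equations exactly calls for further corrections on ever smaller sets, and these are affordable if $s<d/p$.

\subsection{Linear Functionals and Testable Implications}

Theorem \ref{T:local} leaves open the possibility that $\HH_0$ is small. We rule this out under two assumptions, neither of which presumes that \eqref{E:model} is true.

\begin{asm}\label{A:tails}
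For some $g_0\in\G$, the variable $Y-g_0(X)$ has tails of order $\rho$.
\end{asm}

\begin{asm}\label{A:relevance}
The functions $\PP(W=\ell|X)$, $\ell=1,\ldots,L$, are linearly independent in $L^2(P_X)$.
\end{asm}

For a binary instrument, Assumption \ref{A:relevance} says only that $X$ and $W$ are not independent.

\begin{theorem}\label{T:global}
Let Assumptions \ref{A:support}--\ref{A:relevance} hold and let $s<s^*$. For every $h\in\HH_{\mathrm{mean}}$ and all $\varphi_1,\ldots,\varphi_J\in L^2(P_X)$, there is $h'\in\HH_0$ such that
\[
\E[\varphi_j(X)h'(X)]=\E[\varphi_j(X)h(X)],\qquad j=1,\ldots,J .
\]
\end{theorem}

The set $\HH_{\mathrm{mean}}$ is defined by the equations $\E[\PP(W=\ell|X)h(X)]=\E[Y\mathbf 1_{W=\ell}]$. Under Assumption \ref{A:relevance} it is therefore a nonempty closed affine subspace of codimension $L$. This gives the following.

\begin{corollary}\label{C:functionals}
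Under the hypotheses of Theorem \ref{T:global}, $\HH_0$ is nonempty. For $\varphi\in L^2(P_X)$, the set $\{\E[\varphi(X)h(X)]:h\in\HH_0\}$ is a single point if $\varphi$ lies in the span of the functions $\PP(W=\ell|X)$, and is all of $\R$ otherwise.
\end{corollary}

For instance, let $Y$ be bounded and let the instrument be relevant. Then for every $s<d$ some $h\in\Sob^{s,1}$ makes $Y-h(X)$ exactly independent of $W$. This holds even if $W$ in fact affects $Y$ directly.

\section{Conditions for Point Identification when $g$ is Smoother}\label{S:high}

Let $W$ be binary, with its values now labeled $0$ and $1$. As in \cite{L2019}, describe a design by the conditional densities $f_0,f_1$ of $(X,U)$ given $W$. For $\rho>1$ let $w_\rho(u)\equiv\exp(|u|^\alpha)$. For $\rho=1$, restrict $u$ to $(-1,1)$ and let $w_1\equiv1$.

Let $\mathfrak F_\rho$ be the set of pairs of probability densities $(f_0,f_1)$ that have the same $u$-marginal and satisfy $\iint (f_0+f_1)w_\rho<\infty$. It is a complete metric space under the weighted $L^1$ distance. Each of its members has $U\indep W$ and tails of order $\rho$.

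Call a design \emph{identifying} if the only $\delta\in\Sob^{s,p}$ with $U+\delta(X)\indep W$ are constants. Centering $U$ does not affect this property. After centering, an identifying design has $\HH_0=\{g\}$ for every $g\in\G$.

\begin{theorem}\label{T:generic}
The identifying designs form a residual subset of $\mathfrak F_\rho$ if either
\[
\text{\rm(i)}\ \ sp>d,\qquad\text{or}\qquad\text{\rm(ii)}\ \ \rho\min\{s,1\}>d .
\]
\end{theorem}

Part (i) is close in spirit to the Lipschitz result of \cite{L2019}. Part (ii) shows that heavier tails can stand in for smoothness, since it covers spaces that contain unbounded, discontinuous functions. Together with Theorem \ref{T:local}, the two parts locate the threshold.

\begin{corollary}\label{C:threshold}
Suppose that $\rho\le p$ or $\rho>d$, as is always the case when $d\le p$. If $s<s^*$, no member of $\mathfrak F_\rho$ is identifying. If $s>s^*$, a residual set of members is identifying.
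\end{corollary}

\section{Estimation when $g$ is Smooth and Bounded}\label{S:rates}

The functions in Theorem \ref{T:local} need not be bounded or continuous. Excluding them can restore identification, but it does not restore polynomial precision. Write $P$ for the law of $(Y,X,W)$.

\begin{asm}\label{A:holder}
The density $f_X$ is bounded. The error has a conditional density given $(X,W)$ such that, for some $C$ and $\theta\in(0,1]$, $\int|f(u+a|x,\ell)-f(u|x,\ell)|\dd u\le C|a|^\theta$ for all $a,x,\ell$.
\end{asm}

\begin{proposition}\label{P:rates}
Let the hypotheses of Theorem \ref{T:local} and Assumption \ref{A:holder} hold, and fix $c,\eta>0$. For every sufficiently small $\tau>0$ there is a law $P'\le2P$, within total variation distance $\tau$ of $P$, under which \eqref{E:model} holds with a structural function $g'$ such that
\[
g'-g\in C^\infty,\qquad\norm{g'-g}_\infty+\norm{g'-g}_{s,p}\le\eta,\qquad\norm{g'-g}_{L^2(P_X)}\ge\tau^c .
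\]
\end{proposition}

Take an i.i.d.\ sample of size $n$ and put $\tau=n^{-2}$. A confidence set with coverage $1-a$ under both $P$ and $P'$ contains $g$ and $g'$ with $P$-probability at least $1-2a-1/n$. Its $L^2(P_X)$-diameter is then at least $n^{-2c}$, and $c$ is arbitrary. This bound applies at the given law $P$, however favorable its design.

\section{Discussion, Comparison with Earlier Results}\label{S:discussion}

The conditional completeness condition of \cite{D2014,CFF2019} is injectivity of a derivative. Both \cite{D2014} and \cite{CCLN2014} stress that injectivity need not imply local identification. Theorem \ref{T:local} shows that, below the threshold, no further condition on a design with tails of order $\rho$ can close this gap. In particular, no sufficient condition for identification in all of $L^2(P_X)$ can hold for such a design. The theorem is consistent with \cite{L2019}, where $g$ is continuous on a compact set. It also leaves untouched the results of \cite{DF2015,T2015}, which use a monotone first stage.

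The dichotomy for linear functionals is familiar under mean independence \cite{ST2006,FH2015}. Corollary \ref{C:functionals} shows that it survives full independence. Gunsilius \cite{G2021} proved Pearl's conjecture that instrument validity is untestable with a continuous treatment, allowing general instruments and a nonseparable outcome equation. For finite, relevant instruments and light tails, Corollary \ref{C:functionals} reaches this conclusion with an additive error and a structural function in a Sobolev space. The use of total variation approximations to limit inference is standard; see \cite{CSS2013}.

Our main tool, Lemma \ref{L:purify}, is a quantitative form of the purification theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW1951}. The closest results with regularity that we know are the Hobby--Rice theorem \cite{HR1965} and its smooth versions \cite{LL2013,FS2019}. They concern constraints that are linear or odd in a unimodular multiplier, whereas we need arbitrary nonlinear integrands and bounds on many derivatives. Lemma \ref{L:round} is modeled on the Shapley--Folkman lemma \cite{S1969}. The plan of removing an error by perturbations of increasing frequency comes from convex integration \cite{N1954,DS2013}. The category argument in Theorem \ref{T:generic}, and the passage there from a signed function to a pair of densities, are taken from \cite{L2019}.

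\section{Appendix: Proofs}\label{S:proofs}

\subsection{Preliminaries}

In \S\S7.1--7.5 we assume $s<s^*$. Tails of order $\rho$ are also tails of any larger order, and $\Sob^{s',p'}\subset\Sob^{s,p}$ when $s'>s$ and $p'\ge p$. In constructing perturbations we may therefore replace both $p$ and $\rho$ by their maximum and increase $s$ slightly. So assume that $\rho=p$ and that $s$ is not an integer. Fix a noninteger $\bar s\in(s,d/p)$, and assume without loss that $q\ge\max\{p,4\}$. All perturbations will be periodic, so we work on the torus $\T^d$ and restrict to $\X$ at the end.

We use two standard inequalities (see \cite[Chapter 2]{BCD2011} and \cite{BM2018}):
\begin{align}
\norm{fh}_{\bar s,p}&\le C\big(\norm f_\infty\norm h_{\bar s,p}+\norm h_\infty\norm f_{\bar s,p}\big),\label{E:product}\\
\norm f_{a,p}&\le C\norm f_{L^p}^{1-a/b}\norm f_{b,p}^{a/b},\qquad 0<a<b,\quad a\notin\mathbb N.\label{E:interp}
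\end{align}
Let $\A$ be the complex space $\Sob^{\bar s,p}\cap L^\infty$ with norm $C_0(\norm{\cdot}_\infty+\norm{\cdot}_{\bar s,p})$, where $C_0\ge1$ is chosen to make the norm submultiplicative. There is $K_0$, depending only on $d,p,\bar s$, such that
\begin{equation}\label{E:exp}
\norm{e^{ih}}_\A\le C(1+\norm h_\A)^{K_0}\qquad\text{for real }h\in\A .
\end{equation}
Indeed, take the least $k\ge0$ with $2^k\ge\norm h_\A$. The power series gives $\norm{e^{ih/2^k}}_\A\le C$. By \eqref{E:product}, each of the $k$ squarings of this unimodular function multiplies the norm by at most a constant.

From now on $Z=(Z_1,Z_2)$ is a standard normal vector.

\subsection{Purification in Sobolev Spaces}

The first lemma makes all but $M$ Gaussian vectors deterministic while preserving $M$ expectations. The remaining vectors stay Gaussian, which allows the lemma to be iterated.

\begin{lemma}\label{L:round}
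For $i=1,\ldots,n$, let $\xi_i$ be a centered nondegenerate Gaussian vector in a finite-dimensional real normed space $E_i$, and let $u_i:E_i\to\R^M$ be bounded and continuous. Let $\theta\ge1$. There are $\mu_i\in E_i$ and $\sigma_i\in[0,1]$, with at most $M$ of the $\sigma_i$ nonzero, such that
\[
\sum_i\E[u_i(\mu_i+\sigma_i\xi_i)]=\sum_i\E[u_i(\xi_i)],\qquad
\sum_i\norm{\mu_i}^\theta\le J_0\equiv\sum_i\big(1+\E\norm{\xi_i}^\theta\big).
\]
\end{lemma}

\begin{proof}
Choose coordinates in which each $\xi_i$ is standard normal. Put
\[
\bar u_i(\mu,v)\equiv\E[u_i(\mu+\sqrt v\,\xi_i)],\qquad c_i(\mu,v)\equiv\E\norm{\mu+\sqrt v\,\xi_i}^\theta .
\]
These functions are continuous for $v\ge0$. For $v>0$ they are smooth and solve the heat equation $\partial_v=\frac12\Delta_\mu$. By Jensen's inequality, $c_i(\mu,v)\ge\norm\mu^\theta$. For $k\in\mathbb N$, minimize
\[
J\equiv\sum_i\big(v_i+c_i(\mu_i,v_i)\big)+k|R|^2,\qquad R\equiv\sum_i\big(\bar u_i(\mu_i,v_i)-\bar u_i(0,1)\big),
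\]
over $\mu_i\in E_i$ and $v_i\in[0,1]$. A minimizer exists, and $J\le J_0$ there.

Let $\lambda$ be the value of $2kR$ at the minimizer, and put $L_i\equiv c_i+\lambda\cdot\bar u_i$. If $v_i>0$, then $v_i$ can be decreased, so $1+\partial_vL_i\le0$. Hence $\Delta_\mu L_i\le-2$, and some direction $w_i\in E_i$ has $\partial_{w_i}^2L_i<0$.

Suppose that more than $M$ indices have $v_i>0$. Then some nonzero vector $(a_i)$, supported on these indices, satisfies $\sum_ia_i\partial_{w_i}\bar u_i=0$. The second derivative of $J$ in the direction $(a_iw_i)_i$ is
\[
\sum_ia_i^2\,\partial_{w_i}^2L_i+2k\Big|\sum_ia_i\partial_{w_i}\bar u_i\Big|^2<0 ,
\]
which contradicts minimality. Thus at most $M$ of the $v_i$ are nonzero.

We also have $|R|^2\le J_0/k$ and $\sum_i\norm{\mu_i}^\theta\le J_0$. Let $k\to\infty$ along a subsequence on which the minimizers converge, and put $\sigma_i=\sqrt{v_i}$ in the limit.
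\end{proof}

\begin{lemma}\label{L:purify}
Let $F:\T^d\times\R^2\to\R^M$ be measurable and continuous in its second argument, with $\int\sup_y|F(x,y)|\dd x<\infty$. There is a measurable $G:\T^d\to\R^2$ such that
\[
\int F(x,G(x))\dd x=\int\E[F(x,Z)]\dd x,\qquad\norm{f(G)}_\A\le CM^{1/p}\norm f_{C^d},
\]
the latter for every $f:\R^2\to\C$ with bounded continuous derivatives of orders $0,\ldots,d$. The constant $C$ depends only on $d,p,\bar s$.
\end{lemma}

\begin{proof}
Fix $\theta\ge1$ with $\bar s/\theta+\bar s/d\le1/p$. Take a real $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(x-j)^2=1$. For $k\ge1$ and $j\in(\mathbb Z/2^k\mathbb Z)^d$, let $\chi_{k,j}$ be the periodization of $\chi(2^kx-j)$. It is supported in an open cube $Q_{k,j}$ of side $2^{1-k}$. Call $j$ modulo $2$ the color of the cube. At each level $k$, cubes of one color are disjoint.

We construct smooth functions $G_k:\T^d\to\R^2$, and centered Gaussian vectors $\Xi_k$ in finite-dimensional subspaces of $C^\infty(\T^d;\R^2)$, with these properties:
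\begin{enumerate}
\item[(a)] $\int\E[F(x,G_k(x)+\Xi_k(x))]\dd x=\int\E[F(x,Z)]\dd x$.
\item[(b)] $a_k(\kappa)\equiv\sup_x(\E|\partial^\kappa\Xi_k(x)|^2)^{1/2}\le C_\kappa2^{k|\kappa|}$ for every multi-index $\kappa$.
\item[(c)] For $k\ge1$, $\Xi_k$ is supported in at most $2^dM$ cubes of level $k$, and $G_k-G_{k-1}$ in at most $CM$ such cubes.
\item[(d)] $\norm{\partial^\kappa(G_k-G_{k-1})}_\infty\le CM^{1/\theta}2^{k|\kappa|}$ for $k\ge1$ and $|\kappa|\le d$.
\end{enumerate}

Start from $G_0=0$ and $\Xi_0(x)\equiv Z$. Given level $k-1$, let $I$ be the set of $j$ for which $\chi_{k,j}\Xi_{k-1}$ is not almost surely zero. Then $|I|\le CM$. For $j\in I$ put $\xi_j\equiv\chi_{k,j}\Xi_{k-1}^{(j)}$, using independent copies of $\Xi_{k-1}$. Because $\sum_j\chi_{k,j}^2=1$, the vectors $\sum_j\xi_j(x)$ and $\Xi_{k-1}(x)$ have the same law for every $x$.

Let $E_j$ be the linear support of the law of $\xi_j$, with norm $\max_{|\kappa|\le d}2^{-k|\kappa|}\norm{\partial^\kappa\mu}_\infty$. Property (b), Sobolev embedding on the rescaled cube, and the equivalence of Gaussian moments give $\E\norm{\xi_j}^\theta\le C$.

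Treat the $2^d$ colors in turn. For the current color, let $\Upsilon$ be the sum of $G_{k-1}$ and the present terms of all other colors. The cubes of the current color are disjoint. So the integral in (a) equals a constant plus $\sum_j\E[u_j(\xi_j)]$, where the sum is over this color and
\[
u_j(\mu)\equiv\int_{Q_{k,j}}\E\big[F\big(x,\Upsilon(x)+\mu(x)\big)\big]\dd x .
\]
Lemma \ref{L:round} replaces these $\xi_j$ by $\mu_j+\sigma_j\xi_j$ without changing the integral. After the last color, set
\[
G_k\equiv G_{k-1}+\sum_{j\in I}\mu_j,\qquad\Xi_k\equiv\sum_{j\in I}\sigma_j\xi_j .
\]
This gives (a), (c) and (d). By independence, the Leibniz rule and Minkowski's inequality,
\[
a_k(\kappa)\le a_{k-1}(\kappa)+C_\kappa'\sum_{\kappa'<\kappa}2^{k|\kappa-\kappa'|}a_{k-1}(\kappa').
\]
The leading coefficient is $1$ because $\sum_j\chi_{k,j}^2=1$. Induction on $|\kappa|$ now yields (b), with constants independent of $k$, $M$ and $F$.

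The sets in (c) have measure at most $CM2^{-kd}$. By the Borel--Cantelli lemma, for almost every $x$ we eventually have $\Xi_k(x)=0$, and $G_k(x)$ is eventually equal to some $G(x)$. Dominated convergence in (a) proves the integral identity.

Finally, the difference $f(G_k)-f(G_{k-1})$ is bounded by $2\norm f_\infty$ and is supported in a set of measure at most $C\min\{1,M2^{-kd}\}$. By (d) and the chain rule, its $C^d$ norm is at most $C\norm f_{C^d}(M^{1/\theta}2^k)^d$. Apply \eqref{E:interp} with $a=\bar s$ and $b=d$, and sum. Since $\bar s<d/p$,
\[
\norm{f(G)-f(0)}_{\bar s,p}\le C\norm f_{C^d}M^{\bar s/\theta}\sum_{k\ge1}\min\{1,M2^{-kd}\}^{1/p}2^{k\bar s}\le C\norm f_{C^d}M^{\bar s/\theta+\bar s/d}.\qedhere
\]
\end{proof}

\subsection{Solving the Independence Equations}

Write $\inner{f,h}\equiv\int fh\dd x$, applied componentwise. Call an entire map $\Gamma:\C\to L^1(\T^d;\C^r)$ a \emph{system} if
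\begin{itemize}
\item $\Gamma(z)$ is real for real $z$, and $\norm{\Gamma(z)}_{L^1}\le\exp(C_\Gamma(1+|z|^p))$ for all $z$;
\item the components of $\Gamma(0)$ are linearly independent, and $\inner{\Gamma(0),1}=0$.
\end{itemize}

\begin{proposition}\label{P:core}
For every system there is a real $\delta\in\Sob^{s,p}\cap L^q(\nu)$ such that
\begin{equation}\label{E:solve}
\inner{\Gamma(it),e^{it\delta}}=0\qquad\text{for all }t\in\R .
\end{equation}
Suppose also that $\inner{\Gamma(z),1}=0$ for all $z$. Then for every small $\sigma>0$ there is a solution with $\sd(\delta(X))\ge\sigma/4$ and $\norm\delta_q\le C\sigma$, and these solutions satisfy $\norm\delta_{s,p}\to0$ as $\sigma\to0$.
\end{proposition}

By linear independence there are real smooth functions $\ee_1,\ldots,\ee_r$ for which the matrix $V(z)\equiv(\inner{\Gamma_i(z),\ee_j})_{i,j}$ satisfies $V(0)=I$. Put $\ve\equiv(1-s/\bar s)/10$. Let $A$ be a large number, chosen below, and put $m\equiv\lceil2A/\ve^2\rceil$.

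Consider a real $\delta\in\A$ and a map $\psi\in C^m([-N,N];\A)$ with $\psi(0)=0$ and $\psi(-t)=\overline{\psi(t)}$. The pair $(\delta,\psi)$ is \emph{$N$-admissible} if, for $|t|\le N$ and $0\le j\le m$,
\begin{gather}
\inner{\Gamma(it),e^{it\delta}(1+\psi(t))}=0,\label{E:adm1}\\
\norm\delta_\infty\le N^\ve,\qquad\norm\delta_\A\le N^2,\qquad\norm{\psi^{(j)}(t)}_\A\le N^{-3A+\ve j}.\label{E:adm2}
\end{gather}
Thus $\delta$ solves \eqref{E:solve} up to frequency $N$, with a small error $\psi$.

\begin{lemma}\label{L:step}
There are $A$ and $N_*$ with the following property. If $N\ge N_*$ and $(\delta,\psi)$ is $N$-admissible, then there is an $N^{1+\ve}$-admissible pair $(\delta+b,\psi_+)$ with
\[
\norm b_{s,p}\le N^{-\ve},\qquad\norm b_q\le CN^{\ve-1},\qquad\sd(b(X))\ge\tfrac12N^{\ve-1}.
\]
The constants depend on $\Gamma$ only through $r$, $C_\Gamma$ and $\ee_1,\ldots,\ee_r$.
\end{lemma}

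\begin{proof}
The letter $K$ denotes exponents that depend only on $d,p,\bar s$ and may increase from line to line. They do not depend on $A$ or $m$. We choose $A$ large in terms of $K,q,\ve$, and then take $N$ large. Constants $C$ may depend on $A$ and $m$, but not on $N$ or on the pair. Put
\[
N_+\equiv N^{1+\ve},\qquad H\equiv N^{\ve+\ve^2/2},\qquad\sigma\equiv N^{\ve-1},\qquad y_0\equiv\sqrt{2A\log N}.
\]
For $\A$-valued functions of $t$, let
\[
[f]\equiv\max_{j\le m}\ \sup_{|t|\le N_+}H^{-j}\norm{f^{(j)}(t)}_\A ,
\]
so that $[fh]\le C[f][h]$. Fix an even smooth $\omega:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Our Fourier transform is $\hat f(t)\equiv\int e^{itu}f(u)\dd u$.

\medskip\noindent\emph{Step 1: Truncating the error.}
Let $\tilde\psi(t)\equiv\omega(t/N)\psi(t)$, extended by zero, and let $\check\psi$ be its inverse Fourier transform. Then $\check\psi(u)$ is a real element of $\A$, and $\norm{\check\psi^{(j)}(u)}_\A\le CN^{j+1-3A}$ for all $j$. The transform of $\omega(u/H)\check\psi(u)$ is
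\[
\Theta_0(t)=\frac1{2\pi}\int\tilde\psi(t-\tau/H)\,\hat\omega(\tau)\dd\tau .
\]
The kernel $\hat\omega/2\pi$ has integral one, and its higher moments vanish. Taylor's formula gives
\[
[\Theta_0-\tilde\psi]\le CH^{-m}\sup_t\norm{\tilde\psi^{(m)}(t)}_\A\le CN^{-3A-m\ve^2/2}\le CN^{-4A}.
\]
In particular $\norm{\Theta_0(0)}_\A\le CN^{-4A}$, since $\psi(0)=0$. The function
\[
\mu(u)\equiv\omega(u/H)\Big(\check\psi(u)-\frac{\Theta_0(0)}{H\hat\omega(0)}\Big)
\]
has integral zero. Hence $w(u)\equiv-\int_{-\infty}^u\mu$ is smooth, real and supported in $[-H,H]$. With $\Theta\equiv\hat\mu$ we have
\begin{equation}\label{E:theta}
it\,\hat w(t)=\Theta(t),\qquad[\Theta-\tilde\psi]\le CN^{-4A}.
\end{equation}

\medskip\noindent\emph{Step 2: A random increment.}
Let $S(y)\equiv y\,\omega(y/2)$ and $\zeta(y)\equiv y\,\omega(y/\log N)$. With $f_Z$ the standard normal density, define
\[
v(y)\equiv\frac{H\,w(H(y-y_0))}{f_Z(y)}\in\A .
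\]
This vanishes unless $|y-y_0|\le1$, and there $S(y-y_0)=y-y_0$. A change of variables and \eqref{E:theta} give
\begin{equation}\label{E:linear}
\E\big[e^{itHS(Z_2-y_0)}\,it\,v(Z_2)\big]=\Theta(t).
\end{equation}
On the support of $v$, the function $1/f_Z$ and its first $d+2$ derivatives are at most $N^{A+1}$ in absolute value. So $\norm{v^{(j)}(y)}_\A\le N^{-2A+K}$ for $j\le d+2$. Expanding in a Fourier series on $[y_0-\pi,y_0+\pi]$, we get
\begin{equation}\label{E:series}
v(y)=\omega\Big(\frac{y-y_0}2\Big)\sum_{k\in\mathbb Z}v_ke^{iky},\qquad\sum_k(1+|k|)^d\norm{v_k}_\A\le N^{-2A+K}.
\end{equation}
The series provides a real, jointly measurable version $v(x,y)$ that is continuous in $y$. Define
\[
\beta(x,y_1,y_2)\equiv\sigma\zeta(y_1)+HS(y_2-y_0)+v(x,y_2),
\]
so that $|\beta|\le3H$. The first term suppresses the frequencies above $N/2$. The second is a rare large shift, which the third adjusts so as to reproduce $\psi$.

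Let $\eta_1$ and $\eta_2$ be the characteristic functions of $\sigma\zeta(Z_1)$ and $HS(Z_2-y_0)$. By \eqref{E:linear},
\[
\Lambda(t)\equiv\E[e^{it\beta(\cdot,Z)}]=\eta_1(t)\big(\eta_2(t)+\Theta(t)+Q(t)\big),
\]
where $Q(t)\equiv\E[e^{itHS(Z_2-y_0)}(e^{itv(Z_2)}-1-itv(Z_2))]$. Writing $\omega_N(t)\equiv\omega(t/N)$, we obtain $\Lambda=\eta_1\eta_2(\omega_N+\tilde\psi)+R$, with
\[
R\equiv\eta_1\big\{\eta_2(1-\omega_N)+(\Theta-\tilde\psi)+(1-\eta_2)\tilde\psi+Q\big\}.
\]
The functions $\eta_1,\eta_2,\omega_N$ are scalar. So \eqref{E:adm1} implies
\begin{equation}\label{E:random}
\inner{\Gamma(it),e^{it\delta}\Lambda(t)}=\inner{\Gamma(it),e^{it\delta}R(t)}\qquad\text{for all }t\in\R .
\end{equation}

We bound the four terms of $R$, using $[\eta_1],[\eta_2]\le C$.
\begin{itemize}
\item The function $\eta_1(t)-e^{-\sigma^2t^2/2}$ and its first $m$ derivatives are smaller than any power of $1/N$, because $\zeta(y)=y$ for $|y|\le\frac12\log N$. Also $\sigma|t|\ge N^\ve/2$ on the support of $1-\omega_N$. Hence $[\eta_1(1-\omega_N)]\le N^{-4A}$.
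\item The second term is bounded in \eqref{E:theta}.
\item We have $[1-\eta_2]\le C\PP(Z_2\ge y_0-2)\le N^{1-A}$ and $[\tilde\psi]\le CN^{-3A}$.
\item The exponential series in $\A$ gives $[Q]\le C(N_+\sup_y\norm{v(y)}_\A)^2\le N^{-4A+K}$.
\end{itemize}
Therefore
\begin{equation}\label{E:R}
[R]\le N^{-4A+K},\qquad R(0)=0,\qquad R(-t)=\overline{R(t)} .
\end{equation}

\medskip\noindent\emph{Step 3: Removing the randomness.}
For a measurable $G=(G^1,G^2):\T^d\to\R^2$, put $b(x)\equiv\beta(x,G(x))$. Consider the entire $\C^r$-valued function
\[
\Phi(z)\equiv\big\langle\Gamma(z),\,e^{z\delta}\big(e^{zb}-\E[e^{z\beta(\cdot,Z)}]\big)\big\rangle .
\]
Let $a(z)\equiv\det V(z)$, so that $a(0)=1$. Whatever $G$ is, $|\Phi(z)|\le2e^{4H|z|}\norm{\Gamma(z)}_{L^1}$. Hence there is an integer $n$, not depending on $G$, with $N\le n\le CN_+^pH$, such that $a$ and the entries of $\operatorname{adj}(V)\Phi$ are bounded by $e^n$ on the disc $|z|\le8N_+$. By Jensen's formula, $a$ has at most $CN_+^p$ zeros in this disc, counted with multiplicity.

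We impose two groups of conditions on $G$.
\begin{enumerate}
\item At each zero of $z^{10n}a(z)$ in the disc, $\Phi$ vanishes with at least the same multiplicity.
\item The integrals $\int|\zeta(G^1)|^q\dd\nu$, $\int|S(G^2-y_0)|^q\dd\nu$, $\int\zeta(G^1)\dd P_X$ and $\int\zeta(G^1)^2\dd P_X$ equal the corresponding expectations under $Z$.
\end{enumerate}
These are $M\le CN_+^pH$ real equations of the form treated in Lemma \ref{L:purify}. For the first group, the integrands are the real and imaginary parts of $z$-derivatives of $\Gamma(z)(x)e^{z(\delta(x)+\beta(x,y))}$ at the prescribed points. Choose $G$ by that lemma. Since $M^{1/p}\le CN_+H$,
\begin{equation}\label{E:fG}
\norm{f(G)}_\A\le N^{1+3\ve}\norm f_{C^d}.
\end{equation}

The function $D\equiv V^{-1}\Phi=\operatorname{adj}(V)\Phi/a$ is now holomorphic near the closed disc and vanishes to order $10n$ at the origin. On the boundary circle, the mean of $\log|a|$ is at least $\log|a(0)|=0$, so the mean of $\log^+(1/|a|)$ is at most $n$. Thus the mean of $\log^+|D_j|$ is at most $2n$. The Poisson inequality for the subharmonic function $\log|D_j|$ gives $|D_j|\le e^{6n}$ for $|z|\le4N_+$. The Schwarz lemma then gives $|D_j|\le2^{-10n}e^{6n}\le e^{-N/2}$ for $|z|\le2N_+$. By Cauchy's estimates,
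\begin{equation}\label{E:D}
[D_j(i\,\cdot)]\le Ce^{-N/2}.
\end{equation}

\medskip\noindent\emph{Step 4: The size of the increment.}
Write $b=b'+b''$ with $b'\equiv\sigma\zeta(G^1)$. From \eqref{E:fG} and \eqref{E:series},
\[
\norm{b'}_\A\le N^{5\ve},\qquad\norm{b''}_\A\le N^{3/2}.
\]
The second group of conditions gives $\norm{b'}_q\le C\sigma$ and $\sd(b'(X))=\sigma(1+o(1))$. For large $A$, it also gives
\[
\norm{b''}_q\le2HN^{(1-A)/q}+N^{-2A+K}\le N^{-1/\ve}.
\]
This proves the claims about $\norm b_q$ and $\sd(b(X))$. As $1-s/\bar s=10\ve$, inequality \eqref{E:interp} yields
\[
\norm b_{s,p}\le C\sigma^{10\ve}N^{5\ve}+CN^{-10}N^{3/2}\le N^{-\ve}.
\]

\medskip\noindent\emph{Step 5: The new pair.}
The function $\delta_+\equiv\delta+b$ satisfies $\norm{\delta_+}_\infty\le4H\le N_+^\ve$ and $\norm{\delta_+}_\A\le2N^2\le N_+^2$. By \eqref{E:random} and the identity $\Phi=VD$,
\[
\inner{\Gamma(it),e^{it\delta_+}}=\Big\langle\Gamma(it),\ e^{it\delta}R(t)+\sum_jD_j(it)\ee_j\Big\rangle,\qquad|t|\le N_+ .
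\]
So \eqref{E:adm1} holds for $\delta_+$ on $[-N_+,N_+]$, with
\[
\psi_+(t)\equiv-e^{-itb}R(t)-e^{-it\delta_+}\sum_jD_j(it)\ee_j .
\]
We have $D(0)=0$, and $D$ is real on the real axis. With \eqref{E:R}, this gives $\psi_+(0)=0$ and $\psi_+(-t)=\overline{\psi_+(t)}$.

For $h\in\{b,\delta_+\}$ and $j\le m$, repeated use of \eqref{E:product} gives
\[
\norm{h^je^{-ith}}_\A\le CH^j\big(\norm h_\A+\norm{e^{-ith}}_\A\big).
\]
By \eqref{E:exp}, it follows that $[e^{-ith}]\le N^K$, with $K$ independent of $m$. Now \eqref{E:R} and \eqref{E:D} give $[\psi_+]\le N^{-4A+K}$. If $A\ge2K$, this is at most $N_+^{-3A}$, because $\ve<1/10$. Since $H\le N_+^\ve$, the last bound in \eqref{E:adm2} holds at level $N_+$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:core}]
Suppose that a pair $(0,\psi_0)$ is $N_0$-admissible for some $N_0\ge N_*$. Iterating Lemma \ref{L:step} gives pairs $(\delta_k,\psi_k)$ that are admissible at the levels $N_k=N_0^{(1+\ve)^k}$. The increments are summable in $\Sob^{s,p}$ and in $L^q(\nu)$. So $\delta_k$ converges to some $\delta$ in both spaces and almost everywhere. For fixed $t$ and large $k$,
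\[
|\inner{\Gamma(it),e^{it\delta_k}}|\le\norm{\Gamma(it)}_{L^1}N_k^{-3A}.
\]
Dominated convergence proves \eqref{E:solve}. It remains to find a starting pair.

If $\inner{\Gamma,1}\equiv0$, then $(0,0)$ is admissible at every level. Choose $N_0$ so that $N_0^{\ve-1}=\sigma$. The increments after the first have total $L^q(\nu)$ norm $o(\sigma)$, and $\sum_kN_k^{-\ve}\to0$ as $\sigma\to0$. This proves the second assertion.

In general, fix $N_0=N_*$ and consider $\Gamma(z/\lambda)$ for $\lambda\ge1$. This is a system with the same $r$, $C_\Gamma$ and $\ee_j$, so the same $N_*$ applies. For large $\lambda$, put
\[
\psi_0(t)\equiv-\sum_j\big(V(it/\lambda)^{-1}\inner{\Gamma(it/\lambda),1}\big)_j\,\ee_j,\qquad|t|\le N_0 .
\]
The pair $(0,\psi_0)$ satisfies \eqref{E:adm1} for the rescaled system and has the required symmetry. Since $\inner{\Gamma(0),1}=0$, we have $\psi_0(0)=0$, and $\psi_0\to0$ in $C^m([-N_0,N_0];\A)$ as $\lambda\to\infty$. The pair is therefore admissible for large $\lambda$. If $\delta$ is the resulting solution for the rescaled system, then $\lambda\delta$ solves \eqref{E:solve}.
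\end{proof}

\subsection{Proofs of Theorems \ref{T:local} and \ref{T:global}}

For a variable $U$ with tails of order $p$, define
\[
\Gamma_\ell(z)(x)\equiv f_X(x)\,\E\big[e^{zU}(\mathbf 1_{W=\ell}-\pi_\ell)\,\big|\,X=x\big],\qquad\ell=1,\ldots,L-1 .
\]
Expanding the exponential shows that $\Gamma_\ell$ is entire with values in $L^1$. It is real for real $z$, and its norm is at most $\E[e^{|z||U|}]$. Moreover,
\[
\inner{\Gamma_\ell(it),e^{it\delta}}=\pi_\ell\Big(\E[e^{it(U+\delta(X))}|W=\ell]-\E[e^{it(U+\delta(X))}]\Big).
\]
The right sides sum to zero over $\ell=1,\ldots,L$. Hence $U+\delta(X)\indep W$ if and only if these expressions vanish for all $t$ and all $\ell<L$.

\begin{proof}[Proof of Theorem \ref{T:local}]
Independence gives $\inner{\Gamma_\ell,1}\equiv0$. The functions $\Gamma_\ell(0)$ need not be linearly independent, so we first modify the family. Append to it one nonzero real function of $x$ with integral zero, constant in $z$. Let $r\ge1$ be the largest dimension, over $z\in\C$, of the span of the family.

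Choose $r$ members, denoted $\tilde\Gamma_1,\ldots,\tilde\Gamma_r$, and bounded functions $h_1,\ldots,h_r$, such that $\det(\inner{\tilde\Gamma_i(z),h_j})$ is not identically zero. Outside the discrete zero set of this determinant, the chosen members span the whole family.

Suppose that $\sum_ic_i\tilde\Gamma_i(0)=0$ with real $c_i$ and some $c_k=1$. Replace $\tilde\Gamma_k(z)$ by $z^{-1}\sum_ic_i\tilde\Gamma_i(z)$. The new function is entire, is real for real $z$, obeys a growth bound of the same form, and has integral zero. The span is unchanged for $z\ne0$. The determinant is divided by $z$ and remains entire, so this step can be repeated only finitely often. When it stops, $\tilde\Gamma$ is a system with $\inner{\tilde\Gamma,1}\equiv0$.

Take $\delta$ from the second part of Proposition \ref{P:core}. The original equations hold for all $t$ outside a discrete set, and hence for all $t$ by continuity. Thus $U+\delta(X)\indep W$. The function $h_\sigma\equiv g-\delta+\E[\delta(X)]$ has the stated properties.
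\end{proof}

\begin{proof}[Proof of Theorem \ref{T:global}]
Let $\mathcal V$ be the span of the functions $\PP(W=\ell|X)$, which contains the constants. All members of $\HH_{\mathrm{mean}}$ have the same inner product with any element of $\mathcal V$. Projecting and passing to a basis, we may therefore assume that the $\varphi_j$ are linearly independent and orthogonal to $\mathcal V$.

Form $\Gamma_1,\ldots,\Gamma_{L-1}$ with $U=Y-g_0(X)$, and append the components
\[
f_X\cdot(\varphi_j-c_jz),\qquad c_j\equiv\E[\varphi_j(X)(g_0(X)-h(X))].
\]
At $z=0$ all components have integral zero. They are linearly independent by Assumption \ref{A:relevance} and the choice of the $\varphi_j$. So they form a system. Let $\delta$ be a solution from Proposition \ref{P:core}.

The first $L-1$ equations give $Y-g_0(X)+\delta(X)\indep W$. The others read
\[
\E[(\varphi_j(X)-itc_j)e^{it\delta(X)}]=0 .
\]
Since $\delta\in L^2(P_X)$, we may differentiate at $t=0$ to get $\E[\varphi_j(X)\delta(X)]=c_j$. Let $h'\equiv g_0-\delta+c$, with the constant $c$ chosen so that $\E[Y-h'(X)]=0$. Then $h'\in\HH_0$. The $\varphi_j$ have mean zero, so $\E[\varphi_j(X)h'(X)]=\E[\varphi_j(X)h(X)]$ for every $j$.
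\end{proof}

\subsection{Proof of Proposition \ref{P:rates}}

Put $\sigma\equiv8\tau^c$ and $s_1\equiv\min\{s,\frac12\}$. Take the periodic function $\delta$ from the proof of Theorem \ref{T:local}, with $q$ large. Since $f_X$ is bounded, $\nu$ is comparable to Lebesgue measure. Let $\delta'$ be a mollification of $\delta$ at scale $r\equiv\sigma^{q/(2d)}$. Then
\[
\norm{\delta'}_\infty\le Cr^{-d/q}\norm\delta_q\le C\sigma^{1/2},\qquad\norm{\delta'}_{s,p}\le C\norm\delta_{s,p}\to0,\qquad\norm{\delta'-\delta}_1\le Cr^{s_1}.
\]
For large $q$, H\"older's inequality gives $\norm{\delta'-\delta}_2\le\norm{\delta'-\delta}_1^{1/3}\norm{\delta'-\delta}_4^{2/3}=o(\sigma)$. Hence $\sd(\delta'(X))\ge\sigma/8=\tau^c$.

Let $U'\equiv U+\delta'(X)$, and let $k_\ell$ be its density given $W=\ell$. By Assumption \ref{A:holder} and Jensen's inequality, each $k_\ell$ is within $Cr^{s_1\theta}$ in $L^1$ of the common conditional density of $U+\delta(X)$. So $k_*\equiv\min_\ell k_\ell$ satisfies $1-\int k_*\le Cr^{s_1\theta}$. This is at most $\tau$ if $q$ is large and $\tau$ is small. Define
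\[
\frac{\mathrm dP'}{\mathrm dP}\equiv\frac{k_*(U')}{k_W(U')\int k_*}.
\]
Then $P'\le2P$, the total variation distance is at most $1-\int k_*$, and $U'\indep W$ under $P'$. By the Cauchy--Schwarz inequality, the mean $\mu'$ of $U'$ under $P'$ tends to zero with $\tau$. The function $g'\equiv g-\delta'+\mu'$ has all the required properties. \qed

\subsection{Proof of Theorem \ref{T:generic}}

We return to general $s,p,\rho$. For a design, put $\gamma\equiv f_0-f_1$ and $\hat\gamma(x,t)\equiv\int e^{itu}\gamma(x,u)\dd u$. Then $U+\delta(X)\indep W$ is equivalent to
\begin{equation}\label{E:gamma}
\int\hat\gamma(x,t)e^{it\delta(x)}\dd x=0\qquad\text{for all }t\in\R .
\end{equation}
The next lemma builds prescribed equations into \eqref{E:gamma}.

\begin{lemma}\label{L:tests}
Let $t_k$ be distinct positive numbers with $\sum_kt_k^{-\rho'}<\infty$ for some $\rho'\in(0,\rho)$. Let $h_k\in L^1(\X)$ be real with integral zero. The designs for which $\hat\gamma(\cdot,t_k)$ is a nonzero multiple of $h_k$, for all large $k$, are dense in $\mathfrak F_\rho$.
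\end{lemma}

\begin{proof}
Fix $\rho''\in(\rho',\rho)$, with $\rho''>1$ if $\rho>1$. Let $\mathcal D$ be the set of real functions $\beta$ whose Fourier transform is entire and satisfies, for some positive constants,
\begin{equation}\label{E:class}
|\hat\beta(t+iy)|\le
\begin{cases}
C\exp(-c|t|^{\rho''}+C|y|^{\rho''})&\text{if }\rho>1,\\
C\exp(-c|t|^{\rho''}+a|y|),\quad a<1,&\text{if }\rho=1 .
\end{cases}
\end{equation}
Shift the contour in the inversion formula. For $\rho>1$ this gives $|\beta(u)|\le C'\exp(-c'|u|^{\alpha''})$, where $\alpha''=\rho''/(\rho''-1)>\alpha$. For $\rho=1$ it shows that $\beta$ is bounded and supported in $[-a,a]$. In both cases $\beta$ is dominated by an element of $L^1(w_\rho)$ that depends only on the constants in \eqref{E:class}.

The class $\mathcal D$ contains a function of integral one. For $\rho=1$, take a bump function of Gevrey order $1/\rho''$. For $\rho>1$, a nonzero entire function $F$ with the bound \eqref{E:class} exists by \cite[Chapter IV, \S\S7--8]{GS1968}. After a real translation $F(0)\ne0$, and $F(z)\overline{F(-\bar z)}/|F(0)|^2$ is the transform of the required function. Convolving compactly supported continuous functions with narrow rescalings of it shows that $\mathcal D$ is dense in $L^1(w_\rho)$.

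Fix an even integer $n\ge\rho'$. For a set $I$ of indices, put $\Pi_I(z)\equiv\prod_{k\in I}(1-(z/t_k)^n)$. Its positive zeros are exactly the $t_k$ with $k\in I$. Since $\log(1+x^n)\le Cx^{\rho'}$, we have $|\Pi_I(z)|\le\exp(C|z|^{\rho'})$ uniformly in $I$. So for $\beta\in\mathcal D$, the function $\beta^I$ with transform $\hat\beta\,\Pi_I$ lies in $\mathcal D$, with constants uniform in $I$. Let $I_0\equiv\{k\ge k_0\}$. As $k_0\to\infty$, dominated convergence gives $\beta^{I_0}\to\beta$, first pointwise and then in $L^1(w_\rho)$.

Now take any design. We have $\int\gamma\dd x=0$, and subtracting the $x$-average is a bounded operation. So $\gamma$ can be approximated in the weighted norm by a finite sum $\sum_ia_i(x)\beta_i(u)$ with $\int a_i=0$ and $\beta_i\in\mathcal D$. For $k\in I_0$ choose $b_k\in\mathcal D$ with $\hat b_k(t_k)\ne0$, and put
\[
\gamma'(x,u)\equiv\sum_ia_i(x)\beta_i^{I_0}(u)+\sum_{k\in I_0}c_k\,h_k(x)\,b_k^{I_0\setminus\{k\}}(u).
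\]
If $k_0$ is large and the $c_k>0$ are small enough, then $\gamma'$ is close to $\gamma$. It satisfies $\int\gamma'\dd x=0$. For $k\in I_0$, its transform at $t_k$ is a nonzero multiple of $h_k$.

Finally, let $\zeta\equiv\gamma'-\gamma$. The positive and negative parts of $\zeta$ have the same $u$-marginal. So the pair $(f_0+\zeta^+,\,f_1+\zeta^-)/(1+\iint\zeta^+)$ lies in $\mathfrak F_\rho$. It is close to $(f_0,f_1)$, and its difference is a positive multiple of $\gamma'$.
\end{proof}

Decreasing $s$ strengthens the conclusion of the theorem. We may therefore assume that $s$ is not an integer and, in case (ii), that $d/\rho<s<1$. The sets
\[
\mathcal K_n\equiv\Big\{\delta:\ \norm\delta_{s,p}\le n,\ \int\delta\dd x=0,\ \norm\delta_{L^1}\ge1/n\Big\}
\]
are compact in $L^1$. Equation \eqref{E:gamma} is preserved when $\gamma$ converges in $L^1$ and $\delta$ converges almost everywhere. So the designs that admit a solution in $\mathcal K_n$ form a closed set, and the identifying designs form a $G_\delta$.

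It remains to prove density. By Lemma \ref{L:tests}, it suffices to find $(t_k,h_k)$ as in that lemma such that the equations
\begin{equation}\label{E:tests}
\int h_ke^{it_k\delta}\dd x=0\qquad\text{for all large }k
\end{equation}
force $\delta\in\Sob^{s,p}$ to be constant. For $j\ge2$, let $T_j\equiv\{2^j,\,2^j+1,\,2^j+\sqrt2\}$.

\medskip\noindent\emph{Case (i).}
Here $\delta$ is H\"older continuous. Let $(x_j,x_j')$ list the pairs of rational points of $\X$, each pair infinitely often. To each frequency in $T_j$, attach the difference of the uniform densities on the balls in $\X$ of radius $e^{-j^2}$ about $x_j$ and $x_j'$. The summability condition holds with $\rho'=1/2$. By \eqref{E:tests} and H\"older continuity,
\[
\max_{t\in T_j}\big|e^{it(\delta(x_j)-\delta(x_j'))}-1\big|\to0 .
\]
Fix a rational pair $(x,x')$, and take ratios along the indices at which it occurs. This gives $e^{i\theta(\delta(x)-\delta(x'))}=1$ for $\theta=1$ and $\theta=\sqrt2$. Thus $\delta(x)=\delta(x')$, and $\delta$ is constant.

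\medskip\noindent\emph{Case (ii).}
Choose $a\in(1/s,\rho/d)$. Partition $\X$ into $n_j^d$ equal cubes, where $n_j\equiv\lceil2^{aj}\rceil$. Let $\mathsf P_j$ replace a function by its average on each cube. For each cube $Q$ and each $t\in T_j$, attach the function $\mathbf 1_Q/|Q|-1$ to a new frequency within $2^{-j}$ of $t$. The summability condition holds for any $\rho'\in(ad,\rho)$.

Put $c_t\equiv\int e^{it\delta}\dd x$. For large $j$ and $t\in T_j$, equations \eqref{E:tests} and the bound $|e^{it\delta}-e^{it'\delta}|\le|t-t'||\delta|$ give
\[
\norm{\mathsf P_je^{it\delta}-c_t}_{L^1}\le2^{1-j}\norm\delta_{L^1}.
\]
The fractional Poincar\'e inequality on each cube gives
\[
\norm{e^{it\delta}-\mathsf P_je^{it\delta}}_{L^1}\le2t\norm{\delta-\mathsf P_j\delta}_{L^1}\le C2^jn_j^{-s}\norm\delta_{s,p},
\]
which tends to zero because $as>1$. So $\max_{t\in T_j}\norm{e^{it\delta}-c_t}_{L^1}\to0$. It follows that $e^{i\theta\delta}$ is the $L^1$ limit of the constants $c_{2^j+\theta}\,\overline{c_{2^j}}$, for $\theta=1$ and $\theta=\sqrt2$. Both functions are therefore constant almost everywhere, and so is $\delta$. \qed

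\begin{thebibliography}{99}
\bibitem{BCD2011} H. Bahouri, J.-Y. Chemin and R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.
\bibitem{BM2018} H. Brezis and P. Mironescu. Gagliardo--Nirenberg inequalities and non-inequalities: the full story. \emph{Ann. Inst. H. Poincar\'e C} 35, 2018.
\bibitem{CSS2013} I. Canay, A. Santos and A. Shaikh. On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica} 81, 2013.
\bibitem{CFF2019} S. Centorrino, F. F\`eve and J.-P. Florens. Nonparametric instrumental regressions with (potentially discrete) instruments independent of the error term. arXiv:1905.07812, 2019.
\bibitem{CCLN2014} X. Chen, V. Chernozhukov, S. Lee and W. Newey. Local identification of nonparametric and semiparametric models. \emph{Econometrica} 82, 2014.
\bibitem{DS2013} C. De Lellis and L. Sz\'ekelyhidi. Dissipative continuous Euler flows. \emph{Invent. Math.} 193, 2013.
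\bibitem{DF2015} X. D'Haultf{\oe}uille and P. F\'evrier. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 2015.
\bibitem{D2014} F. Dunker, J.-P. Florens, T. Hohage, J. Johannes and E. Mammen. Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{J. Econometrics} 178, 2014.
\bibitem{DWW1951} A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.} 1, 1951.
\bibitem{FH2015} J. Freyberger and J. Horowitz. Identification and shape restrictions in nonparametric instrumental variables estimation. \emph{J. Econometrics} 189, 2015.
\bibitem{FS2019} F. Frick and M. Superdock. A nonlinear Lazarev--Lieb theorem: $L^2$-orthogonality via motion planning. arXiv:1906.04417, 2019.
\bibitem{GS1968} I. M. Gelfand and G. E. Shilov. \emph{Generalized Functions}, Vol.~2. Academic Press, 1968.
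\bibitem{G2021} F. Gunsilius. Nontestability of instrument validity under continuous treatments. \emph{Biometrika} 108, 2021.
\bibitem{HR1965} C. Hobby and J. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem{LL2013} O. Lazarev and E. Lieb. A smooth, complex generalization of the Hobby--Rice theorem. \emph{Indiana Univ. Math. J.} 62, 2013.
\bibitem{L2019} I. Loh. Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231, 2019.
\bibitem{N1954} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.
\bibitem{S2022} S. Saengkyongam, L. Henckel, N. Pfister and J. Peters. Exploiting independent instruments: identification and distribution generalization. \emph{Proc. ICML}, 2022.
\bibitem{ST2006} T. Severini and G. Tripathi. Some identification issues in nonparametric linear models with endogenous regressors. \emph{Econometric Theory} 22, 2006.
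\bibitem{S1969} R. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 1969.
\bibitem{T2015} A. Torgovitsky. Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 2015.
\end{thebibliography}

\end{document}
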